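# Where Does the Signal in Tokenization Space Come From?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is trained on canonical token IDs and is never told which characters an ID stands for. Geh et al. (2024) nevertheless found useful signal in non-canonical tokenizations. It is not obvious that the training data contain this information, since one corpus of IDs can have several valid spellings. We prove that, for almost every source of text in three standard families, they do. For hidden Markov models and linear recurrent networks, the true spelling is the only one that attains the smallest state size, up to renaming letters and reversing strings. This holds for *every* tokenizer, even when the alphabet is unknown. For rotary transformers, and any tokenizer that splits at some character, no other spelling can be generated by a softmax transformer of any size. For hidden Markov sources we also give a learner that spells a token from a sample polynomial in its inverse frequency, and we show that exponentially many occurrences in its length can be necessary. Finally, a tokenization absent from training can estimate a string's probability exponentially more accurately than the canonical one.

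## 1 Introduction

A large language model (LLM) never sees characters. A tokenizer converts its training text into IDs, always by the same *canonical* rule, and the model learns to predict the next ID. Nothing tells it that `[Tok,en,s]` and `[Tok,ens]` spell the same word. The first sequence does not occur in its training data at all.

Geh et al. (2024) proved that maximizing or summing over the tokenizations of a string is hard, and observed that the non-canonical ones usually receive negligible probability. Yet giving those tokenizations more weight improved accuracy in question answering. Later work found that LLMs can read heavily retokenized text (Zheng et al., 2025), well enough for it to bypass safety training and unlearning (Geh et al., 2025; Baser et al., 2026). The models evidently know something about how their tokens are spelled.

In this paper, we ask how that is possible. *Do canonical IDs alone determine the meaning of non-canonical ones?* The learner we consider knows neither the tokenizer nor the language, and it has no spelled examples.

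Without an assumption on the language, the answer is no. We show that simplicity resolves the ambiguity: for almost every source in our families, misspelling the text makes it strictly harder to model. For recurrent sources, even the sorted list of string probabilities, with all labels erased, determines which string has which probability.

We then ask how much data this takes, and finally why a non-canonical tokenization should ever be *better* than the canonical one.

**Contributions.** We show that (i) canonical IDs determine the spelling for almost every hidden Markov, linear recurrent or rotary transformer source (Theorem 4.2); (ii) for hidden Markov sources, the spelling is learnable at a rate independent of the tokenizer, although long tokens can require exponentially many occurrences (Theorems 5.1 and 5.2); and (iii) a model fitted only to canonical data can be exponentially more accurate on non-canonical tokenizations (Theorem 6.1).

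## 2 Related Work

Probing studies show that token embeddings encode their characters (Itzhak and Levy, 2022; Kaushal and Mahowald, 2022), and Cosma et al. (2025) find that this knowledge emerges late in training. Theoretical work on tokenization usually takes the spelling as given, whether to bound the loss on Markov sources (Rajaraman et al., 2024) or to convert a token model into a character model (Vieira et al., 2024). We know of no earlier theorem that recovers the spelling from the IDs.

Identifiability results for hidden Markov models assume that the letters are observed (Allman et al., 2009; Hsu et al., 2012). Decipherment and unsupervised translation assume a model of, or a prior on, the plaintext (Shannon, 1949; Goldwasser et al., 2023). Here both the code and the plaintext distribution are unknown.

The closest mathematical precedent is the recovery of a generic point configuration from unlabeled distances (Boutin and Kemper, 2004; Gortler et al., 2019). We borrow its strategy of turning a coincidence at a generic point into a symmetry of the whole family. We also use a rank argument in the style of Flanders (1962), the low sensitivity of soft attention (Hahn, 2020), and a separation theorem of Solomyak and Takahashi (2021).

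## 3 A Tokenizer Induces a Distribution over Opaque IDs

Let $\Sigma$ be an alphabet of $k\ge2$ letters, and let $\varepsilon$ be the empty string. A *source* is a distribution $P$ on $\Sigma^*$. A *tokenizer* consists of a finite set $V$ of IDs, a *spelling* $\mathrm{sp}:V\to\Sigma^+$ extended to sequences by concatenation, and a map $\tau:\Sigma^*\to V^*$ with $\mathrm{sp}(\tau(x))=x$. The sequence $\tau(x)$ is the canonical tokenization of $x$. We do not restrict how it is computed.

Some results use one of two further properties. A tokenizer is *proper* if $\tau(\mathrm{sp}(t))=[t]$ for all $t\in V$. Byte-pair encoding (BPE) and greedy longest matching are proper once unused IDs are removed. A letter $\#$ is a *separator* if $\tau(x\#x')=\tau(x)\tau(\#)\tau(x')$ for all $x,x'$. Digits play this role in tokenizers that split numbers, such as those of Llama2 and Gemma.

**Definition 3.1 (Explanation).** The training data have the law of $\tau(x)$ for $x\sim P$. An *explanation* is a source $Q$ on some finite alphabet $\Gamma$, together with a tokenizer $(V,\mathrm{sp}',\tau')$, that induces the same law. Its *respelling* is $\psi=\mathrm{sp}'\circ\tau:\Sigma^*\to\Gamma^*$.

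When $P$ has full support, $\psi$ is injective and $Q=\psi_*P$. Here $\psi_*f$ denotes the function equal to $f(x)$ at $\psi(x)$ and to zero off the image of $\psi$. A *renaming* applies an injection $\Sigma\to\Gamma$ letter by letter. We call $\psi$ *trivial* if it is a renaming, possibly followed by reversal of the string.

Nontrivial explanations exist. Take the letters `a`, `b`, `c` with IDs 1, 2, 3, and one BPE merge `ab` with ID 4. The canonical sequences are those that avoid `[1,2]`. Exchanging the spellings of 3 and 4 preserves this set, so every corpus has two readings. The non-canonical sequence `[1,2]` means token 4 in one and token 3 in the other.

We consider three families of character-level sources, defined in Appendix A: hidden Markov models (HMMs), linear recurrent networks with a softmax output (linear RNNs), and transformers with rotary position embeddings. "Almost every" refers to Lebesgue measure on the parameters of a fixed architecture.

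## 4 Canonical Tokenizations Determine the Spelling ...

**Problem 4.1 (Spelling Recovery).** Given only the law of the canonical ID sequences, determine $\mathrm{sp}$ and $P$ up to a renaming.

**Theorem 4.2.** *For almost every source $P$ in each family below, the stated implication holds for all finite alphabets $\Gamma$ and all injective maps $\psi:\Sigma^*\to\Gamma^*$.*

*(a) Let $P$ be an HMM with $r\ge2$ states. If $\psi_*P$ is an HMM with at most $r$ states, or merely has Hankel rank at most $r$, then $\psi$ is trivial.*

*(b) Let $P$ be a contractive linear RNN of dimension $d\ge1$. If $\psi_*P$ is a linear RNN of dimension at most $d$, then $\psi$ is trivial.*

*(c) Let $P$ be a rotary transformer, and suppose some letter $\#$ satisfies $\psi(x\#x')=\psi(x)\psi(\#)\psi(x')$ for all $x,x'$. If $\psi_*P$ is a softmax transformer of any size, then $\psi$ is a renaming.*

*Proof.* (Sketch) In (a) and (b), a respelling that keeps a generic source small must keep every source of that size small. A rank argument transfers this property to all smaller sizes. The smallest models then force $\psi$ to preserve letter counts, and the next smallest force it to preserve their order. In (b), a zero-temperature limit first removes the softmax. In (c), low sensitivity gives identities that every transformer satisfies after a long context, and only renamings preserve them. Appendix B has the full proof. ∎

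The exceptional null set does not depend on the tokenizer, so the tokenizer may be trained on $P$ or chosen adversarially. In (a) and (b), the map $\psi$ need not respect token boundaries. These parts therefore apply even if each whole string is replaced by an arbitrary unique label.

**Corollary 4.3.** *Let $P$ be as in Theorem 4.2, and let the tokenizer be proper, with a separator in case (c). Every explanation whose source lies in the stated class has $\mathrm{sp}'=\pi\circ\mathrm{sp}$ and $Q=\pi_*P$ for a renaming $\pi$.*

Canonical data thus determine which ID sequences spell the same string, and how probable that string is. This includes all the sequences that never occur in training.

## 5 ... and the Spelling Can Be Learned, but Slowly

We now turn to finite samples from HMM sources. Let $\mathcal H$ be the set of $r$-state HMMs on $k$ letters that stop with probability at least $\gamma>0$ from each state. The learner is given $k$, $r$ and $\gamma$. For a nonnegative summable function $f$, let $\mathrm{sort}(f)$ list its positive values in decreasing order, padded with zeros.

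**Algorithm 1 (Spell).** *Input:* $N$ ID sequences, a length $\ell$, and a failure probability $\delta$.

1. Set $\eta=\sqrt{2\log(2/\delta)/N}$ and compute the empirical distribution $F$.
2. Form an $\eta$-net of $\mathcal H$ in the supremum norm. Truncate each member to strings of length at most $\gamma^{-1}\log(1/\eta)$.
3. Choose the member $\hat P$ that minimizes $\|\mathrm{sort}(\hat P)-\mathrm{sort}(F)\|_\infty$.
4. Decode the $j$th most frequent sequence as the $j$th most probable string under $\hat P$.
5. For a proper tokenizer, spell $t$ as the decoding of $[t]$. If some decoded string of length at most $\ell$ differs from the concatenated spellings of its tokens, reverse all outputs.

**Theorem 5.1.** *Let $r\ge2$. For almost every $P\in\mathcal H$ there is a constant $C$ with the following property. For every tokenizer, $\ell\ge1$ and $\delta\in(0,1)$, if $N\ge C^\ell\log(2/\delta)$, then with probability at least $1-\delta$ Algorithm 1 decodes $\tau(x)$ for all $|x|\le\ell$, up to one trivial respelling. If the tokenizer is proper and $\ell\ge2\lceil\log_2|V|\rceil+5$, it spells all tokens of length at most $\ell$ up to one renaming. After reading the sample, it takes time polynomial in $N$.*

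*Proof.* (Sketch) Theorem 4.2 and compactness show that the shortest strings are labeled correctly. Their probabilities determine all others stably. Distinct strings have probabilities at least exponentially far apart, so matching by rank succeeds. See Appendix C. ∎

A token of length $\ell$ occurs at most $(1-\gamma)^\ell/\gamma$ times per string in expectation. Hence $\mathrm{poly}(|V|/f)$ strings suffice to spell all tokens of frequency at least $f$.

Seeing a token a few times is not enough, however. For the $n$-gram sources common in tokenization theory, no amount of data need be enough.

**Theorem 5.2.** *Let $k\ge3$. For each $\ell$ there is a BPE tokenizer with maximum token length $\ell+1$ and the following properties.*

*(a) If $\ell=2m+2$, two tokens can exchange IDs without changing the law of the data, for every Markov source of order $m$.*

*(b) Fix an $r$-state HMM with positive parameters. There are two tokens such that deciding, with success probability $2/3$, whether their IDs were exchanged requires a sample in which they occur $\Omega(4^{\ell/r^2}/\ell^2)$ times in expectation. This holds even if the HMM is known.*

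*Proof.* (Sketch) The tokenizer has $2^\ell$ interchangeable long tokens, and two of them must act almost identically on the hidden state. See Appendix C. ∎

## 6 Non-Canonical Tokenizations as Estimators

A model can benefit from the spelling without searching for it. A *linear scorer* of width $r$ assigns an $r\times r$ matrix $B_t$ to each ID and computes $q(v)=\alpha'^\top B_{v_1}\cdots B_{v_m}\beta'$.

Suppose the tokenizer is proper and has a separator $\#$. For $0\le i,j<r$, let $\hat H[i,j]$ and $\hat H_t[i,j]$ be the empirical frequencies of the canonical sequences $\#^{i+j}$ and $\#^i\,t\,\#^j$. With $e=(1,0,\dots,0)^\top$, the usual spectral estimator (Hsu et al., 2012), applied to IDs, is

$$\hat q(v)=e^\top\hat H_{v_1}\hat H^{-1}\hat H_{v_2}\cdots\hat H^{-1}\hat H_{v_m}e.\tag{1}$$

**Theorem 6.1.** *For almost every $P\in\mathcal H$ there is a constant $C$ such that the following hold for every proper tokenizer with a separator.*

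*(a) A linear scorer of width $r$ that satisfies $q(v)=P(\mathrm{sp}(v))$ for all canonical $v$ satisfies it for all $v$.*

*(b) Let $N\ge C\log(2/\delta)$. With probability at least $1-\delta$, the letter-by-letter tokenization $v$ of every nonempty string $x$ satisfies*

$$\left|\log\frac{\hat q(v)}{P(x)}\right|\le C|x|\sqrt{\frac{\log(2/\delta)}N}.$$

*In contrast, if $x$ is a single token, its canonical score has relative root-mean-square error at least $\sqrt{\gamma/N}\,(1-\gamma)^{-|x|/2}$.*

The proof, in Appendix C, is a short application of classical realization theory. The parameters of a long token are estimated from its few occurrences, whereas those of its pieces are estimated from many.

A generator must also suppress non-canonical sequences, but a separate penalty can do so without changing the recurrence. Negligible mass is therefore compatible with useful signal, which is the combination that Geh et al. (2024) observed.

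## 7 Conclusion

For almost every source in three model families, canonical IDs determine the spelling and hence the meaning of every point in tokenization space. For hidden Markov sources, this information can be extracted from finite data, slowly for long tokens, and it can make non-canonical scores more accurate than canonical ones.

## 8 Limitations

The results assume a generic member of a model family, and natural language need not be one. The sample bounds cover only HMMs, with constants and exponents that depend on the source. Theorem 4.2(c) uses arbitrarily long contexts at a fixed attention scale. We show that the information is present in the data, and we do not show that gradient descent recovers it by these mechanisms.

## A Sources

**HMMs.** An $r$-state HMM has an initial distribution $\alpha$, nonnegative $r\times r$ matrices $A_a$ for $a\in\Sigma$, and stopping probabilities $\beta$, with $\sum_aA_a\mathbf1+\beta=\mathbf1$. It defines $P(x)=\alpha^\top A_x\beta$, where $A_x=A_{x_1}\cdots A_{x_n}$.

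It is convenient to allow all positive weights $\theta=(\alpha,(A_a),\beta)$ for which $A=\sum_aA_a$ has spectral radius below one, and to set $P(x)=\alpha^\top A_x\beta/Z$. Conjugating by the diagonal matrix of $h=(I-A)^{-1}\beta$ and dividing $\alpha$ by $Z$ gives a normalized HMM $\bar\theta$. The map $\theta\mapsto(\bar\theta,h,Z)$ is a diffeomorphism, so "almost every" means the same in both descriptions. We may therefore assume that the entries of $\theta$ are algebraically independent over $\mathbb Q$. We call such a source *generic*.

The *Hankel rank* $\mathrm{rk}\,f$ of $f:\Sigma^*\to\mathbb R$ is the rank of the matrix $(f(uw))_{u,w\in\Sigma^*}$. It is at most $r$ exactly when $f(x)=\alpha^\top A_x\beta$ for some real $r$-dimensional weights (Carlyle and Paz, 1971; Fliess, 1974).

**Linear RNNs.** A linear RNN of dimension $d$ (Foerster et al., 2017) has an initial state $s(\varepsilon)\in\mathbb R^d$ and updates $s(xa)=A_as(x)+\mu_a$. After the prefix $x$, the letter $a$ has logit $z(xa)=\langle\xi_a,s(x)\rangle+o_a$, and stopping has logit zero. The network is *contractive* if every $A_a$ has operator norm below one. Contractive parameters form a convex open set. Their states are bounded, so generation stops almost surely.

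**Transformers.** A rotary transformer embeds a start symbol and the letters as vectors $h_t\in\mathbb R^D$, with $D\ge3$. Let $\nu(h)=h/\sqrt{\epsilon_0+h\cdot h}$ for a fixed $\epsilon_0>0$. Each of its one or more layers adds to $h_t$, for each head, the vector

$$\sum_{s\le t}\operatorname{softmax}_s\big(\langle W_Q\nu(h_t),R^{s-t}W_K\nu(h_s)\rangle\big)\,W_V\nu(h_s).$$

It then adds a feed-forward network of $\nu(h_t)$, with real-analytic activations and a linear output map. The fixed rotation $R$ turns the first two coordinates by one radian, as in the standard rotary embedding. The logits for the letters and the stop symbol $\bot$ are $U\nu(h_t)$. All weights are free real parameters. A *softmax transformer* has the same form, with any depth, width, rotation and locally Lipschitz activations.

## B Rigidity

We begin with three lemmas shared by parts (a) and (b). Write $\mathrm{cnt}(x)\in\mathbb N^\Sigma$ for the letter counts of $x$.

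**Lemma B.1.** *Let $M$ be a possibly infinite matrix of finite rank $\rho$. Let $G(\lambda)=\sum_n\lambda^nG_n$ have polynomial entries, with $\sup_n\operatorname{rank}G_n=\infty$. Then $\operatorname{rank}(M+tG(\lambda))>\rho$ for some real $t$ and $\lambda$.*

*Proof.* Suppose not, and choose an invertible $\rho\times\rho$ block $M_{IJ}$. Fix $\lambda$ and write $G=G(\lambda)$. For small $t$, the matrix $X=M+tG$ has rank $\rho$, so $X=X_{\cdot J}X_{IJ}^{-1}X_{I\cdot}$. Differentiating at $t=0$ gives

$$G=G_{\cdot J}M_{IJ}^{-1}M_{I\cdot}+M_{\cdot J}M_{IJ}^{-1}\big(G_{I\cdot}-G_{IJ}M_{IJ}^{-1}M_{I\cdot}\big).$$

This identity is linear in $G$ and holds for all $\lambda$, so it holds for each $G_n$. Then every $G_n$ has rank at most $2\rho$, a contradiction. ∎

To verify the hypothesis, we use the following observation.

(T) Suppose $f(y)\ne0$ and $f$ vanishes on all strings longer than $y$. Then the matrix $f(uw)$, over proper prefixes $u$ and nonempty suffixes $w$ of $y$, is triangular with nonzero diagonal. Its rank is $|y|$.

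**Lemma B.2.** *Let $\phi:\Gamma^*\to\Sigma^*$ be a bijection with $\mathrm{cnt}(\phi(y))=\sum_i\mathrm{cnt}(\phi(y_i))$ for all $y$. After a renaming, $\Gamma=\Sigma$ and $\phi$ preserves letter counts.*

*Proof.* We have $\phi(\varepsilon)=\varepsilon$, so letters have nonempty images. Each $a\in\Sigma$ is therefore the image of a single letter $\pi(a)$. For every count vector, the strings in $\pi(\Sigma)^*$ already supply as many images with that vector as $\Sigma^*$ contains. Hence $\pi(\Sigma)^*=\Gamma^*$. ∎

Our *test functions* are $\mathrm{first}_a$ and $\mathrm{last}_a$, which indicate that a string begins or ends with $a$, and $\mathrm{num}$. The last reads a string as a numeral in base $k+1$ with digits $1,\dots,k$, so it is injective. Each test function $f$ satisfies both of the following conditions.

- (I) $\mathrm{rk}\,f\le2$.
- (II) The matrix $K_f[u,w]=f(uw)-f(u)-f(w)$ has rank at most one.

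Both conditions are invariant under reversal of strings.

**Lemma B.3.** *Let $\phi$ be a bijection of $\Sigma^*$ that preserves letter counts. Suppose $g\circ\phi$ satisfies (I) for all test functions $g$, or satisfies (II) for all of them. Then $\phi$ is the identity or reversal.*

*Proof.* Let $f=\mathrm{first}_a\circ\phi$. Then $f(\varepsilon)=0$ and $f(a)=f(aa)=1$, and $f$ vanishes on strings without $a$. The Hankel block on $\{\varepsilon,a\}$ is invertible, and $K_f[a,a]=-1$. The two conditions give, respectively,

$$f(uw)=f(u)f(aw)+\big(f(ua)-f(u)\big)f(w),\tag{2}$$

$$f(uw)=f(u)+f(w)-\big(f(ua)-f(u)-1\big)\big(f(aw)-f(w)-1\big).\tag{3}$$

For $b\ne a$, let $p_b=f(ab)=1-f(ba)$. It indicates whether $\phi$ fixes $ab$. We claim that $p_b=p_c$ for distinct $b,c\ne a$.

Under (2), we have $f(ub)=p_bf(u)$ and $f(bw)=(1-p_b)f(w)$. If $p_b\ne p_c$, these rules make $f$ sum to one over the six orderings of $abc$. But $\phi$ permutes those orderings, so the sum is two. Under (3), we have $0=f(bc)=p_b(p_c-1)$, and likewise $p_c(p_b-1)=0$. This proves the claim.

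As $a$ was arbitrary, $\phi$ fixes all strings of length two or reverses all of them. Precomposing with reversal if necessary, assume it fixes them. For $b\ne a$, equation (2) now gives $f(bw)=0$. Equation (3) gives $f(bw)=f(aw)-1$, which is also zero because $f$ takes values in $\{0,1\}$. So $\phi$ preserves first letters. The mirrored argument shows that it preserves last letters. Since it preserves counts, it fixes every string of length at most three.

Finally, let $f=\mathrm{num}\circ\phi$. Its Hankel block on $\{\varepsilon,a\}$ is invertible, and $K_f[a,a]\ne0$. Either condition thus expresses $f(uw)$ through $f(u)$, $f(ua)$, $f(w)$ and $f(aw)$, by the same formula as for $\mathrm{num}$. Split each string of length at least four with $|u|,|w|\ge2$. Induction on length gives $f=\mathrm{num}$, so $\phi$ is the identity. ∎

### Proof of Theorem 4.2(a)

Let $P$ be generic with $\mathrm{rk}\,\psi_*P\le r$. Up to a power of $Z$, each Hankel minor of $\psi_*P$ is an integer polynomial in $\theta$. The minors of order $r+1$ vanish at an algebraically independent point, so they vanish identically. Hence

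$$\mathrm{rk}\,f\le r\ \Longrightarrow\ \mathrm{rk}\,\psi_*f\le r.\tag{4}$$

*Smaller ranks.* The function $e_\lambda(x)=\lambda^{|x|}$ has rank one. The coefficient of $\lambda^n$ in $\psi_*e_\lambda$ is the indicator of the finite set $\psi(\Sigma^n)$. These sets are disjoint and nonempty, so their longest strings have unbounded length. By (T), Lemma B.1 applies.

Suppose $\mathrm{rk}\,f\le j\le r$ but $\mathrm{rk}\,\psi_*f>j$. Add $r-j$ terms of the form $te_\lambda$ to $f$, each chosen to raise the rank of the image. The result contradicts (4). So (4) also holds with $r$ replaced by 1 or 2.

*Rank one.* A nonzero function of rank one on $\Gamma^*$ has the form $y\mapsto\kappa\prod_i\zeta_{y_i}$ with $\kappa\ne0$. Applying this to $\psi_*1$ shows that the image of $\psi$ is $\Gamma_0^*$ for some $\Gamma_0\subseteq\Gamma$. We may thus assume that $\psi$ is a bijection, with inverse $\phi$.

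Assign distinct primes to the letters of $\Sigma$, and let $f(x)$ be their product along $x$. Then $f(\phi(y))=\kappa\prod_i\zeta_{y_i}$, where $\kappa$ is a positive integer and each $\zeta_b$ is a positive rational. Since $\kappa\zeta_b^n$ is an integer for all $n$, each $\zeta_b$ is an integer. The value 1 is attained, so $\kappa=1$. By unique factorization, Lemma B.2 applies.

*Rank two.* Condition (I) holds for every $g\circ\phi$, and Lemma B.3 finishes the proof. ∎

### Proof of Theorem 4.2(b)

A linear RNN has full support, so $\psi$ is a bijection. Let $\phi$ be its inverse. For a function $z$ on nonempty strings, define its *energy* and its matrix by

$$E(x)=\sum_{i=1}^{|x|}z(x_1\cdots x_i),\qquad M_z[u,w]=z(uw)-z(w)\quad(w\ne\varepsilon).$$

If $z$ comes from an RNN of dimension $j$, then $z(uw)$ is affine in $s(u)$, so $\operatorname{rank}M_z\le j$. The columns of $K_E$ are sums of columns of $M_z$, so $\operatorname{rank}K_E\le\operatorname{rank}M_z$.

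*Reduction to one respelling.* Pad the competing RNN $Q_{\theta'}$ to dimension $d$. Fix $\Gamma$ and a closed rational cube of pairs $(\theta,\theta')$ with $\theta$ contractive. The ring of real-analytic functions near a compact cube is Noetherian (Frisch, 1967). For each $\psi$, the solution set in the cube of

$$P_\theta(x)=Q_{\theta'}(\psi(x))\qquad\text{for all }x$$

is therefore cut out by finitely many of these equations. Only countably many such sets arise as $\psi$, $\Gamma$ and the cube vary. If the theorem fails, one nontrivial $\psi$ consequently works for a set of $\theta$ of positive measure. Fix this $\psi$.

The logits of $\psi_*P_\theta$ are

$$z'_\theta(yb)=\log P_\theta\big(\phi(yb\Gamma^*)\big)-\log P_\theta(\phi(y)).$$

They are analytic in $\theta$. Indeed, on a small complex ball around a contractive parameter, all states stay uniformly close to their real values. The moduli of the next-letter probabilities then sum to at most a constant below one, so $\sum_x|P_\theta(x)|$ converges uniformly. The minors of order $d+1$ of $M_{z'_\theta}$ vanish on a set of positive measure, and hence for all contractive $\theta$.

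*Removing the softmax.* Let $\theta_0$ use one coordinate, with $s(\varepsilon)=0$ and

$$s(xa)=\frac{s(x)+\mathrm{num}(a)}{k+1},\qquad z(xa)=s(xa)-s(x)-3.$$

Its energy $E_0(x)=s(x)-3|x|$ is injective, and longer strings have lower energy. Let $m(y)$ be the maximizer of $E_0$ on $\phi(y\Gamma^*)$. For $\theta$ near $\theta_0$ we have $E(x)\le-|x|$, so only finitely many strings compete with $m(y)$. Any finite collection of these maximizers is thus unchanged near $\theta_0$.

For such $\theta$, multiply all logits by $T$ and call the resulting source $P^T$. Then

$$e^{TE(x)}(1+ke^{-T})^{-|x|-1}\le P^T(x)\le e^{TE(x)},$$

so $T^{-1}\log P^T(S)\to\max_SE$ for every nonempty set $S$. The respelled logits, divided by $T$, converge to

$$(Lz)(yb):=E(m(yb))-E(\phi(y)).$$

The map $L$ is linear. Each minor of order $d+1$ of $M_{Lz}$ is a polynomial in $\theta$ that vanishes near $\theta_0$. Hence $\operatorname{rank}M_{Lz}\le d$ for every RNN of dimension $d$, contractive or not.

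*Smaller dimensions.* The energy $\lambda^{|x|}-1$ comes from an RNN of dimension one. The coefficient of $\lambda^n$ in its image under $L$ is

$$g_n(yb)=\mathbf1[\,|m(yb)|=n\,]-\mathbf1[\,|\phi(y)|=n\,].$$

Let $y^*$ be a longest string in $\psi(\Sigma^n)$. Since $\psi(m(yb))$ extends $yb$, we have $g_n(y^*b)=-1$, and $g_n$ vanishes on longer strings. By (T), $\operatorname{rank}M_{g_n}\ge|y^*|$, which is unbounded in $n$. Adding logit functions adds dimensions. As in part (a), Lemma B.1 now gives $\operatorname{rank}M_{Lz}\le j$ for every RNN of dimension $j\le d$.

*Dimension zero.* Letter counts are energies of dimension zero. So

$$\mathrm{cnt}(m(yb))-\mathrm{cnt}(\phi(y))=n_b$$

is independent of $y$. Taking $y=\psi(\varepsilon)$ shows that $n_b$ is nonnegative and nonzero. Thus $m(yb)$ is always longer than $\phi(y)$ and has lower energy $E_0$. Since $m(y)$ is either $\phi(y)$ or one of the $m(yb)$, we get $m(y)=\phi(y)$ for all $y$. In particular $\phi(\varepsilon)=m(\varepsilon)=\varepsilon$. Lemma B.2 applies, and the energy of $Lz$ is $E\circ\phi$.

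*Dimension one.* Each test function is an energy of dimension one. For $\mathrm{first}_a$, use the state $\mathbf1[x=\varepsilon]$. For the others, use the function itself as the state. So every $g\circ\phi$ satisfies (II). By Lemma B.3, $\psi$ is trivial, a contradiction. ∎

### Proof of Theorem 4.2(c)

Fix $\#$, for which there are finitely many choices. Let $\chi_n$ be the string of length $n$ whose $s$th letter is $\#$ if $\cos(s-n)>0$, and a fixed other letter otherwise. It ends in $\#$. For four strings $x^1,\dots,x^4$, carrying signs $+,-,-,+$, set

$$\Lambda_n(\theta)=\log\frac{P_\theta(\chi_nx^1)\,P_\theta(\chi_nx^4)}{P_\theta(\chi_nx^2)\,P_\theta(\chi_nx^3)}.$$

Call the quadruple *balanced* if two kinds of signed counts vanish in the padded strings $\#x^i\bot$: the count of each symbol at each position, and the total count of each adjacent pair of symbols.

*Claim: if $\Lambda_n\to0$ on a set of positive measure, the quadruple is balanced.*

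Perturb a real parameter by a small complex vector of size $\delta$. By induction over layers, every activation changes by $O(\delta)$ and every attention weight by a factor $1+O(\delta)$, uniformly in the input. The context factors cancel in $\Lambda_n$, leaving a bounded number of log-probabilities. So the $\Lambda_n$ are holomorphic and locally uniformly bounded on a connected neighborhood of the real parameter space. Every subsequential limit vanishes on a real set of positive measure, and so is zero. By Montel's theorem, $\Lambda_n$ and all its derivatives tend to zero at every real parameter.

Differentiate at $U=0$ with respect to two rows $b,b'\in\Sigma\cup\{\bot\}$, and subtract. With $h(\cdot)$ the final hidden state after a prefix, we obtain

$$\sum_{i=1}^4\pm\sum_{j=1}^{|x^i|+1}\big(\mathbf1[x^i_j=b]-\mathbf1[x^i_j=b']\big)\,\nu\big(h(\chi_nx^i_{<j})\big)\longrightarrow0\tag{5}$$

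for all values of the other weights, and likewise for derivatives in them. Here $x^i_{|x^i|+1}=\bot$.

Embed each symbol as $(1,\sigma,0,\dots,0)$, where $\sigma=1$ for $\#$ and $\sigma=-1$ otherwise. Keep one head in the first layer, and set all other value and feed-forward outputs to zero. Give this head the scores $\kappa\cos(s-t+\omega)$, and let it write $\lambda\sigma_s$ to the third coordinate.

At $\kappa=\lambda=0$, the derivative $\partial_\kappa\partial_\lambda$ of the third coordinate of $\nu(h_t)$ is a fixed positive constant times the covariance of $\cos(s-t+\omega)$ and $\sigma_s$ over uniform $s\le t$. At $t=n+j-1$, equidistribution of the integers modulo $2\pi$ makes this covariance tend to $\frac2\pi\cos(\omega-j+1)$.

Let $N_j(b)$ be the signed count of $b$ at position $j$. As $\omega$ is arbitrary, (5) gives

$$\sum_j\big(N_j(b)-N_j(b')\big)e^{\mathrm ij}=0.$$

The number $e^{\mathrm i}$ is transcendental, so $N_j(b)$ does not depend on $b$. There are at least three symbols and only two strings of each sign. Hence $N_j(b)=0$.

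Now switch that head off, and embed every letter except $a$ as zero. Then (5) says that the signed count of the pair $(a,b)$ does not depend on $b$. Its sum over $b$ is the signed count of $a$, which is zero. This proves the claim.

There are countably many quadruples. So for almost every $\theta$, every quadruple with $\Lambda_n(\theta)\to0$ is balanced. Fix such a $\theta$.

*Identities of the competitor.* Suppose $Q=\psi_*P$ is a softmax transformer. It has full support, so $\psi$ has an inverse $\phi$. The hypothesis gives $\psi(\varepsilon)=\varepsilon$ and $\psi(\chi_nx)=\psi(\chi_n)\psi(x)$. Injectivity gives $|\psi(\chi_n)|\to\infty$.

Call $u,u'\in\Gamma^+$ *alike* if they have the same length and the same last letter. Consider two inputs of length $T$ that end in the same letter and differ only among their last $O(1)$ positions. In each layer, only $O(1)$ keys and values differ, and each has attention weight $O(1/T)$. By induction over layers, the next-symbol log-probabilities differ by $O(1/T)$. For alike $u,u'$ and any fixed $w$, it follows that

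$$\log\frac{Q(\psi(\chi_n)uw)\,Q(\psi(\chi_n)u')}{Q(\psi(\chi_n)u'w)\,Q(\psi(\chi_n)u)}\longrightarrow0.$$

Thus the quadruple $\phi(uw),\phi(u'w),\phi(u),\phi(u')$ is balanced.

*Lengths.* Write $\sharp=\psi(\#)$, so that $\phi(y\sharp y')=\phi(y)\#\phi(y')$. Take $w=\sharp$. Balance of the positions of $\bot$ shows that $|\phi(u)|=|\phi(u')|$. Balance of the pairs $(a,\bot)$ shows that these two strings end in the same letter.

If $|y|=|y'|$, then $y\sharp$ and $y'\sharp$ are alike. So $|\phi(y)|$ is a function $l(|y|)$. Comparing $y\sharp y'$ with $yy'\sharp$, for arbitrary $y$ and $y'$, shows that $l$ is additive. Since $l(|\sharp|)=1$, we get $l(n)=n$. Hence $|\Gamma|=k$, and $\sharp$ is a letter.

*Letters.* The $k^{n-1}$ strings of length $n$ that end in $b$ are mapped injectively, hence onto, the strings of length $n$ that end in some letter $\pi_n(b)$. Let $u$ be one of them, with $n\ge2$. For each $j<n$ there is an alike $u'$ such that $\phi(u')$ differs from $\phi(u)$ only at position $j$. By positional balance, $\phi(uw)$ and $\phi(u'w)$ also differ only there, and they carry the letters $\phi(u)_j$ and $\phi(u')_j$, respectively. In particular $\phi(uw)$ agrees with $\phi(u)$ before position $n$.

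Take $j=n-1$, call the two letters $a\ne a'$, and let $c=\phi(uw)_n$. Balance of pairs gives the identity of formal sums

$$(a,c)-(a',c)=(a,\pi_n(b))-(a',\pi_n(b)).$$

So $c=\pi_n(b)$. We have shown that $\phi(y)_n=\pi_n(y_n)$ whenever $2\le n\le|y|$. Finally, $\phi(\sharp y)=\#\phi(y)$ gives $\phi(y)_n=\pi_{n+1}(y_n)$ for all $n\ge1$. All these maps therefore coincide, and $\phi$ is a renaming. ∎

### Proof of Corollary 4.3

A separator gives the hypothesis on $\psi$ in (c), so $\psi$ is trivial in all three cases. Properness gives $\mathrm{sp}'(t)=\psi(\mathrm{sp}(t))$. It remains to exclude reversal.

If $\psi$ reverses strings, then $\psi(x)=\mathrm{sp}'(\tau(x))$ implies that every nonempty $x$ ends with its own first token. Let $n=\lceil\log_2|V|\rceil+2$, and consider the strings $a^nbwb$ with $w\in\{a,b\}^{n-1}$. None has a nonempty proper prefix that is also a suffix, because it ends in $b$ and contains $a^n$ only at its start. Each would have to be a single token. There are $2^{n-1}>|V|$ of them, a contradiction. These witnesses have length $2\lceil\log_2|V|\rceil+5$. ∎

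## C Learning

Throughout, constants may depend on $P$ and $\gamma$. Every member of $\mathcal H$ satisfies $\Pr(|x|\ge n)\le(1-\gamma)^n$.

Fix a letter $a$. For a function $f$, define $H[i,j]=f(a^{i+j})$ and $H_b[i,j]=f(a^iba^j)$ for $0\le i,j<r$.

**Lemma C.1.** *If $\mathrm{rk}\,f\le r$ and $H$ is invertible, then formula (1), with these matrices, computes $f$ on all nonempty strings. For generic $P$, the matrix $H$ is invertible. If its matrices $H,H_b$ are perturbed entrywise by a sufficiently small $\eta$, the value $q$ of the formula satisfies $|\log(q(x)/P(x))|\le C\eta|x|$.*

*Proof.* Write $f(x)=\alpha^\top A_x\beta$. Let $X$ have rows $\alpha^\top A_a^i$, and let $Y$ have columns $A_a^j\beta$. Then $H=XY$ and $H_b=XA_bY$. If $H$ is invertible, so are $X$ and $Y$, and (1) telescopes to $f$.

The polynomial $\det H$ is nonzero, as a diagonal $A_a$ with distinct entries and $\alpha=\beta=\mathbf1$ show. So it does not vanish at generic weights.

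After perturbation, the formula equals

$$\alpha^\top(X^{-1}\hat H_{x_1}Y^{-1})\prod_{i\ge2}(Y\hat H^{-1}\hat H_{x_i}Y^{-1})\,\beta.$$

The $i$th matrix factor is within $O(\eta)$ of the positive matrix $A_{x_i}$, hence within a factor $e^{O(\eta)}$ entrywise. Multiplying these bounds proves the last claim. ∎

**Lemma C.2.** *Let $r\ge2$. For almost every $P\in\mathcal H$ there is $\kappa>0$ such that $\Delta(x):=\inf_{y\ne x}|P(x)-P(y)|\ge\kappa^{|x|+1}$ for all $x$.*

*Proof.* Use unnormalized generic weights. The function $\mathrm{num}$ shows that distinct strings give distinct polynomials in $\theta$. Thus $x\ne y$ implies $P(x)\ne P(y)$ and $A_x\ne A_y$.

Solomyak and Takahashi (2021) prove that, for almost every finite tuple of positive matrices in $GL_r(\mathbb R)$, there is $c>0$ such that any two unequal products of $n$ of the matrices are at distance at least $c^n$.

For $x\ne y$, choose a letter $a$ with $xay\ne yax$. If one string is a prefix of the other, take $a$ different from the letter that follows this prefix. Otherwise any letter works. The two new strings have equal length, and

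$$A_{xay}-A_{yax}=(A_x-A_y)A_aA_y-A_yA_a(A_x-A_y).$$

Hence $B=A_x-A_y$ has an entry with $|B_{ij}|\ge c_1^{|x|+|y|+1}$, for a constant $c_1>0$.

In a bounded box of pairs $(\alpha,\beta)$, the set where $|\alpha^\top B\beta|<\epsilon^2|B_{ij}|$ has measure $O(\epsilon)$. To see this, exclude an interval of length $2\epsilon$ for $\beta_j$ so that $|(B\beta)_i|\ge\epsilon|B_{ij}|$, and then a similar interval for $\alpha_i$. The choice $\epsilon=(4k)^{-|x|-|y|}$ is summable over all pairs. By Borel–Cantelli and Fubini, almost every source satisfies

$$|P(x)-P(y)|\ge c_2^{|x|+|y|+1}\qquad(x\ne y),$$

after decreasing $c_2$ to cover finitely many exceptional pairs.

Finally, $P(x)\ge c_3^{|x|+1}$ by positivity, while $P(y)\le(1-\gamma)^{|y|}$. So $P(y)\le P(x)/2$ unless $|y|=O(|x|+1)$. The lemma follows. ∎

### Proof of Theorem 5.1

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|F\circ\tau-P\|_\infty\le\eta$ with probability at least $1-\delta$. Assume this event.

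Consider two members of $\mathcal H$ whose initial distributions and transition rows are within $\epsilon$ in total variation. They can be coupled to disagree with probability at most $\epsilon(1+1/\gamma)$. So $\mathcal H$ is compact in the supremum norm, and a parameter grid gives an $\eta$-net of size $\mathrm{poly}(1/\eta)$. Truncation leaves $\mathrm{poly}(1/\eta)$ strings and changes each probability by at most $\eta$. This proves the time bound.

Sorting is 1-Lipschitz in the supremum norm. Some truncated net member therefore has objective at most $3\eta$. The untruncated version $P'$ of $\hat P$ then satisfies

$$\|\mathrm{sort}(P')-\mathrm{sort}(P)\|_\infty\le5\eta.\tag{6}$$

Any member of $\mathcal H$ with exactly the sorted list of $P$ equals $\psi_*P$ for an injection $\psi$. This injection is trivial by Theorem 4.2(a). By compactness, once $\eta$ is below a constant, (6) implies that some trivial $g$ gives a source $Q=P'\circ g$ with

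$$\|Q-P\|_\infty<\tfrac12\min_{|x|\le2r-1}\Delta(x).$$

A perturbation smaller than $\Delta(x)/2$ preserves the position of $x$ in the sorted list. So every string of length at most $2r-1$ has the same position under $Q$ and $P$. By (6), its two probabilities differ by at most $5\eta$.

Since $\mathrm{rk}\,Q\le r$, Lemma C.1 gives $|\log(Q(x)/P(x))|=O(\eta|x|)$ for all nonempty $x$. On strings longer than $\gamma^{-1}\log(1/\eta)$, both probabilities are at most $\eta$. Hence both $\hat P\circ g$ and $F\circ\tau$ are within $O(\eta\log(1/\eta))$ of $P$.

For large enough $C$, the assumption $N\ge C^\ell\log(2/\delta)$ makes this error smaller than $\kappa^{\ell+1}/2$. By Lemma C.2, Step 4 decodes $\tau(x)$ as $g(x)$ whenever $|x|\le\ell$.

For a proper tokenizer, Step 5 thus spells each token of length at most $\ell$ as $g(\mathrm{sp}(t))$. If $g$ is a renaming, its check finds no discrepancy. If $g$ reverses strings and $\ell\ge2\lceil\log_2|V|\rceil+5$, a witness from the proof of Corollary 4.3 reveals one, and the outputs are reversed. ∎

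### Proof of Theorem 5.2

Use the merges $(u,a)$ and $(u,b)$ for all $u\in c\{a,b\}^j$ with $j<\ell$, in increasing order of $j$. Each $c$ absorbs up to $\ell$ immediately following letters from $\{a,b\}$, and all other letters stay separate.

For distinct $s,t\in c\{a,b\}^\ell$, let $\sigma$ exchange all occurrences of $s$ and $t$ in a string. It is an involution, and its only effect on the canonical tokenization is to exchange the two IDs. Detecting an exchange of IDs therefore amounts to distinguishing $P$ from $P\circ\sigma$.

(a) Take $s=ca^mba^{m+1}$ and $t=ca^{m+1}ba^m$. They have the same first $m$ letters, the same last $m$ letters, and the same multiset of substrings of length $m+1$. Hence $P\circ\sigma=P$ for every source of order $m$.

(b) The logarithms of the $r^2$ entries of $A_s$ lie in an interval of length $O(\ell)$. By the pigeonhole principle, two of the $2^\ell$ tokens have matrices that agree entrywise within a factor $e^\epsilon$, where $\epsilon=O(\ell\,2^{-\ell/r^2})$. Let $n(x)$ count the occurrences of either token. Then $|\log(P(x)/P(\sigma x))|\le\epsilon n(x)$. Using $|p-q|\le(p+q)|\log(p/q)|$, we get

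$$\mathrm{KL}(P\,\|\,P\circ\sigma)=\frac12\sum_x\big(P(x)-P(\sigma x)\big)\log\frac{P(x)}{P(\sigma x)}\le\epsilon^2\,\mathbb E[n^2].$$

Let $\gamma$ be the least stopping probability. After any occurrence, the expected remaining length is at most $1/\gamma$, so $\mathbb E[n^2]\le(1+2/\gamma)\mathbb E[n]$. By Pinsker's inequality, a successful test requires $N\,\mathbb E[n]=\Omega(\epsilon^{-2})$. ∎

### Proof of Theorem 6.1

(a) Both $q$ and $P\circ\mathrm{sp}$ have Hankel rank at most $r$ over the alphabet $V$. They agree on the canonical sequences $\#^i$ and $\#^i\,t\,\#^j$. Their matrices $H$ and $H_t$, formed with $a=\#$, therefore coincide, and $H$ is invertible for generic $P$. By Lemma C.1, the two functions are equal.

(b) With probability at least $1-\delta$, all empirical frequencies are within $\eta=\sqrt{2\log(2/\delta)/N}$ of their means. Lemma C.1 then gives the bound for letter-by-letter tokenizations.

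If $x=\mathrm{sp}(t)$, then $\hat q([t])$ is the empirical frequency of $[t]$. Its relative root-mean-square error is $\sqrt{(1-P(x))/(NP(x))}$. The claim follows from $P(x)\le(1-\gamma)^{|x|}\le1-\gamma$. ∎
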